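\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\SMG}{\textsc{SMG}}
\newcommand{\SMTI}{\textsc{SMTI}}
\newcommand{\SE}{\textsc{SE}}
\newcommand{\VC}{\textsc{VC}}

\begin{document}
\title{Stable extension with one unhappy dog:\\
a short proof of NP-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that dogs rank men, men rank women, and women rank dogs, all with
complete strict lists. Farczadi, Georgiou and K\"onemann proved that it is
NP-complete to decide whether a given perfect matching of dogs and men extends
to a 3D stable matching. Their proof simulates stable marriage with ties and
incomplete lists, and relies on the hardness of that problem. We give a short
reduction directly from vertex cover. It shows that the problem stays
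NP-complete when all dogs but one are matched to their first choice and the
women have only two distinct lists. The same construction also proves their
theorem that stable marriage is NP-complete when the preferences of the women
are arbitrary binary relations.
\end{abstract}

\section{Introduction}

In the stable marriage problem, $n$ men and $n$ women each rank the members of
the other side, and they are to be paired so that no man and woman would both
rather be with each other. Gale and Shapley \cite{gs} proved that this is
always possible, and gave an efficient algorithm for it. Farczadi, Georgiou and
K\"onemann \cite{fgk} introduced two related problems in which a solution can
fail to exist.

The first is Stable Marriage with General Preferences (\SMG). Here the men keep
their rankings, while each woman compares men by an arbitrary binary relation.
Her preferences may therefore be intransitive or cyclic.

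The second comes from three-sided markets with cyclic preferences, where dogs
rank men, men rank women, and women rank dogs. One may try to partition such a
market into stable triples in two steps, first giving each dog an owner and then
marrying the owners to the women. The Stable Extension (\SE) problem asks
whether the second step can succeed, given the outcome of the first.

\medskip
\noindent\textbf{Contributions.}
We give a simpler proof of the two hardness theorems of \cite{fgk}, which are
Theorems 1 and 3 there. Our main target is the theorem on \SE. The only outside
result we use is the NP-completeness of vertex cover. The reduction is easiest
to describe with two sides, and this is done in Section~\ref{sec:smg}.

\begin{theorem}\label{thm:smg}
\SMG\ is NP-complete.
\end{theorem}

In Section~\ref{sec:se} we keep the same men and women and add the dogs. A
single dog turns out to be enough to produce all the blocking pairs of the
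two-sided instance.

\begin{theorem}\label{thm:se}
\SE\ is NP-complete. This holds even when the fixed matching gives all dogs but
one their first choice and the women have only two distinct preference lists.
\end{theorem}

The restriction on the dogs is tight: if every dog has its first choice, then no
triple can block and every extension is stable.

The proof for \SE\ in \cite{fgk} starts from the problem of finding a perfect
stable matching with ties and incomplete lists (\SMTI), whose hardness needs a
reduction of its own \cite{hard}. It simulates the ties by adding a dog, a man
and a woman for each position in each woman's list. It simulates the incomplete
lists by a gadget of nine further agents, which is analyzed in three of the five
lemmas of that proof. Our argument dispenses with \SMTI\ and with both
simulations. To read a vertex cover off a stable matching, we just use twice the
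fact that two men cannot marry the same woman.

\medskip
\noindent\textbf{Related work.}
The closest work is \cite{fgk}, which contains the only earlier hardness proof
for \SE\ that we know of. Besides its notation, we borrow two of its devices: a
dog that ranks its owner first never blocks, and a dog that would like to leave
its owner acts as a threshold in a woman's list. That paper also solves \SMG\ in
polynomial time for asymmetric relations, a result that we do not revisit.

On the two-sided front, Cseh and Juhos \cite{cj} reduce a version of 3-SAT to
the existence of a weakly stable matching when one side has strict lists, the
other has pairwise preferences, and some pairs are unacceptable. Vertex cover
and independent set have been used before as source problems, for instance for
\SMTI\ \cite{himy} and for socially stable matchings \cite{aikmp}. In the latter
model, as in our construction, certain pairs are never able to block. Choosing a
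cover by means of $k$ selectors is a standard idea, familiar from the reduction
to Hamiltonian circuit in \cite{gj}.

For three sides with complete cyclic preferences and no fixed matching, Lam and
Plaxton \cite{lp} showed that a stable matching need not exist, and that
deciding its existence is NP-complete.

\section{Definitions and notation}

We write $A$, $B$ and $C$ for the sets of dogs, men and women, which have equal
size. The partner of an agent $q$ in a matching $N$ is $N(q)$, and $N(Q)$ is the
set of partners of the agents in $Q$. All matchings below are perfect. This
loses nothing, since in both models every stable matching is perfect
\cite[Section 2]{fgk}.

Preference lists are complete and strict, and are written from best to worst.
The relation $x \succ_q y$ means that $x$ comes before $y$ in the list of $q$.
Inside a list, $[Q]$ stands for the members of the set $Q$, and $[\cdots]$ for
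all the agents not mentioned elsewhere in that list. Such blocks always follow
one fixed ordering of the agents.

\subsection{Vertex cover (\VC)}

The input to \VC\ is a simple graph $G=(V,E)$ and an integer $k$ with
$1 \le k \le |V|$. The question is whether $G$ has a \emph{vertex cover} of size
at most $k$, that is, a set of at most $k$ vertices containing an end of every
edge. This problem is NP-complete \cite{karp}.

\subsection{Stable marriage with general preferences (\SMG)}

The input to \SMG\ gives each man a list over $C$, and each woman $c$ a relation
$\Rcal_c \subseteq B \times B$. The condition $(b,b') \in \Rcal_c$ says that $c$
likes $b$ at least as much as $b'$. A pair $(b,c)$ \emph{blocks} a matching $N$
of $B$ with $C$ if
\[
c \succ_b N(b) \quad\text{and}\quad (N(c),b) \notin \Rcal_c .
\]
The question is whether there is a \emph{stable} matching, meaning one that no
pair blocks.

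\subsection{Stable extension (\SE)}

The input to \SE\ gives each dog a list over $B$, each man a list over $C$, and
each woman a list over $A$. It also contains a matching $M$ of $A$ with $B$, and
we call $M(a)$ the \emph{owner} of dog $a$. A matching $N$ of $B$ with $C$
determines the 3D matching $M \circ N = \{(M(b),b,N(b)) : b \in B\}$. A triple
$(a,b,c) \in A \times B \times C$ \emph{blocks} $M \circ N$ if
\[
b \succ_a M(a), \qquad c \succ_b N(b), \qquad a \succ_c M(N(c)).
\]
The question is whether there is a \emph{stable extension}, meaning a matching
$N$ such that no triple blocks $M \circ N$.

\section{NP-completeness of \SMG\ (Proof of Theorem \ref{thm:smg})}
\label{sec:smg}

The problem is in NP, as a matching can be tested against all pairs. For
hardness, we turn an instance $(G,k)$ of \VC\ into an instance $\Ical$ of \SMG.

The women are $C = V \cup E \cup F$, where $F$ is a set of $k+|E|$ new elements
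called \emph{fillers}. The men and their lists are as follows.
\begin{itemize}
\item[--] There is a set $K$ of $k$ \emph{selectors}, whose lists are arbitrary.
\item[--] For each vertex $v$ there is a man $b_v$ with list
$v,\,[F],\,[\cdots]$.
\item[--] For each edge $e$ and each end $v$ of $e$ there is a man $b_{e,v}$
with list $e,\,v,\,[F],\,[\cdots]$.
\end{itemize}
Each side has $k+|V|+2|E|$ agents. We set
$\Rcal_c = (K \times B) \cup (B \times K)$ for $c \in V$, and
$\Rcal_c = B \times B$ for all other women. The construction takes polynomial
time, and a pair $(b,c)$ blocks a matching $N$ exactly when
\begin{equation}\label{eq:block}
b \notin K, \qquad c \succ_b N(b), \qquad c \in V, \qquad N(c) \notin K .
\end{equation}
In words, stability means that a vertex must marry a selector whenever some
non-selector prefers her to his wife. Theorem~\ref{thm:smg} now follows from the
next lemma.

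\begin{lemma}\label{lem:cover}
$\Ical$ has a stable matching if and only if $G$ has a vertex cover of size at
most $k$.
\end{lemma}

\begin{proof}
Let $N$ be stable, and let $S$ be the set of vertices married to selectors, so
that $|S| \le k$. Take any edge $e$. Since $e$ has only one husband, it has an
end $v$ with $N(b_{e,v}) \ne e$. Then neither $b_{e,v}$ nor $b_v$ has a wife
whom he ranks above $v$. Since $v$ has only one husband, one of these two men
strictly prefers $v$ to his wife. He is not a selector, so stability gives
$v \in S$. Thus $S$ is a vertex cover.

Conversely, let $S$ be a vertex cover, enlarged if necessary so that $|S|=k$.
Marry the vertices in $S$ to the selectors, and each vertex $v \notin S$ to
$b_v$. Write each edge as $e=\{u,v\}$ with $v \in S$, and marry $e$ to
$b_{e,u}$. The women left over are the fillers, and we marry them to the
remaining men in any way. Each non-selector now either has his first choice, or
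is a man $b_v$ or $b_{e,v}$ with $v \in S$ whose wife is a filler. In the second
case the only vertex he prefers to his wife is $v$, and she is married to a
selector. Hence no pair satisfies \eqref{eq:block}. \qed
\end{proof}

\section{NP-completeness of \SE\ (Proof of Theorem \ref{thm:se})}
\label{sec:se}

The problem is in NP, as an extension can be tested against all triples. For
hardness, we build an instance $\Jcal$ of \SE\ with the same men, women and
men's lists as $\Ical$. Give each man a dog of his own; this defines $A$ and
$M$. Fix a selector $s \in K$, and let $z = M(s)$ be his dog. The remaining
lists are in Table~\ref{tab:lists}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{|l|l|}
\hline
Agent & List \\ \hline
dog $a \ne z$ & $M(a),\ [\cdots]$ \\
dog $z$ & $[B \setminus K],\ s,\ [\cdots]$ \\ \hline
woman $c \in V$ & $[M(K) \setminus \{z\}],\ z,\ [\cdots]$ \\
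woman $c \in E \cup F$ & $[\cdots],\ z$ \\ \hline
\end{tabular}
\medskip
\caption{The lists of the dogs and the women in $\Jcal$.}\label{tab:lists}
\end{table}

This again takes polynomial time. Every dog except $z$ has its first choice, and
the women use two lists, so $\Jcal$ meets the restrictions in
Theorem~\ref{thm:se}.

\begin{lemma}\label{lem:dog}
A matching $N$ is a stable extension for $\Jcal$ if and only if it is a stable
matching for $\Ical$.
\end{lemma}

\begin{proof}
A dog that has its first choice lies in no blocking triple, so only triples
$(z,b,c)$ can block $M \circ N$. Such a triple blocks exactly when
\[
b \succ_z s, \qquad c \succ_b N(b), \qquad z \succ_c M(N(c)).
\]
The first condition says that $b \notin K$. A woman outside $V$ ranks no dog
below $z$, while a woman in $V$ ranks below $z$ precisely the dogs of the
non-selectors. So the third condition says that $c \in V$ and $N(c) \notin K$.
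Therefore $(z,b,c)$ blocks $M \circ N$ if and only if $(b,c)$ satisfies
\eqref{eq:block}. \qed
\end{proof}

By Lemmas \ref{lem:cover} and \ref{lem:dog}, $\Jcal$ has a stable extension if
and only if $G$ has a vertex cover of size at most $k$. This proves
Theorem~\ref{thm:se}.

\begin{thebibliography}{9}

\bibitem{aikmp}
G.~Askalidis, N.~Immorlica, A.~Kwanashie, D.~F. Manlove, and E.~Pountourakis.
Socially stable matchings in the Hospitals/Residents problem.
arXiv:1303.2041, 2013.

\bibitem{cj}
\'A.~Cseh and A.~Juhos.
Pairwise preferences in the stable marriage problem.
arXiv:1810.00392, 2018.

\bibitem{fgk}
L.~Farczadi, K.~Georgiou, and J.~K\"onemann.
Stable marriage with general preferences.
arXiv:1407.1853, 2014.

\bibitem{gs}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem{gj}
M.~R. Garey and D.~S. Johnson.
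\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\bibitem{himy}
M.~M. Halld\'orsson, K.~Iwama, S.~Miyazaki, and H.~Yanagisawa.
Improved approximation results for the stable marriage problem.
\emph{ACM Transactions on Algorithms}, 3(3), 2007.

\bibitem{karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{lp}
C.-K. Lam and C.~G. Plaxton.
On the existence of three-dimensional stable matchings with cyclic preferences.
arXiv:1905.02844, 2019.

\bibitem{hard}
D.~F. Manlove, R.~W. Irving, K.~Iwama, S.~Miyazaki, and Y.~Morita.
Hard variants of stable marriage.
\emph{Theoretical Computer Science}, 276(1--2):261--279, 2002.

\end{thebibliography}

\end{document}
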